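\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\newtheorem{Thm}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lem}{Lemma}
\theoremstyle{definition}
\newtheorem{Exa}{Example}

\begin{document}

\title[The Price of an Unknown Scaling]{The Price of an Unknown Scaling under Long Range Dependence with application to subsampling and change point analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under long range dependence, the scaling of a statistic contains an unknown slowly varying function. We determine what this costs. The scaling cannot be estimated, not even up to a constant factor, and not even for Gaussian data with known memory parameter. If the covariances are known, a change with signal-to-noise ratio $\theta$ is missed with probability at most $\Phi(c-\theta)$. Every test which keeps its level for all slowly varying functions misses it with asymptotic probability at least $\Phi(\theta^\kappa-\theta)$, for some process, some $\kappa>0$ and all large $\theta$. Conversely, for every $\kappa>0$ a single rank test attains this bound against all piecewise polynomial changes. The obstruction is confined to very few sample sizes: with a data-driven block length, subsampling is consistent for general statistics with unknown regularly varying scaling, outside a set of sample sizes which can be made arbitrarily sparse.
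\end{abstract}

\maketitle

\section{Introduction}

\subsection{Long Range Dependence}

A standard model for time series with slowly decaying correlations is $X_n=G(\xi_n)$. Here $G$ is measurable and $(\xi_n)_{n\in\N}$ is a stationary Gaussian sequence with covariances $\gamma(k)=k^{-D}L_\gamma(k)$, where $0<D<1$ and $L_\gamma$ is slowly varying. Let $H_r$ be the $r$-th Hermite polynomial and
\begin{equation*}
d_{n,r}^2:=\Var\Big(\sum_{i=1}^nH_r(\xi_i)\Big),\qquad d_n:=d_{n,1}.
\end{equation*}
If $rD<1$, then $d_{n,r}\sim c\,n^HL_\gamma(n)^{r/2}$ with $H=1-rD/2$, and $d_{n,r}^{-1}\sum_{i\le nt}H_r(\xi_i)$ converges weakly to a Hermite process, see Dobrushin and Major \cite{DM} and Taqqu \cite{Taqqu}. For $r=1$ the limit is the fractional Brownian motion $B_H$. The same sequence governs the empirical process \cite{DT} and the Wilcoxon change-point statistic \cite{DRT}. The exponent $H$ can be estimated consistently. This paper is about the factor $L_\gamma(n)$.

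\subsection{Subsampling and Self-Normalization}

Subsampling \cite{PR} approximates the law of a statistic $T_n$ by the empirical law of its values on blocks of length $l$. Betken and Wendler \cite{BW} proved its consistency for arbitrary statistics of subordinated Gaussian processes; see also Bai, Taqqu and Zhang \cite{BTZ} and Bai and Taqqu \cite{BT}. These theorems apply to statistics which are already correctly scaled. In \cite{BW} it is pointed out that otherwise the scaling must be estimated first, and that $L_\gamma$ is the difficult part.

There are two established ways to proceed. The first is to extrapolate the scaling from shorter blocks \cite{BPR,HJL,ZHWW}, which has been justified only under additional conditions on the slowly varying function. The second is self-normalization: the statistic is divided by a random quantity of the same order \cite{SZ,Shao,Betken,BW,BW2}. This works for every $L_\gamma$, but the random denominator costs power. It is conjectured in \cite{BW} that the loss is severe for gradual changes.

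So can the scaling be estimated under regular variation alone? If not, how much power has to be given up? Theorem \ref{lower} shows that it cannot be estimated and bounds the loss of every valid test from below. Theorem \ref{upper} provides a rank test which attains this bound for abrupt, multiple and gradual changes simultaneously. Theorem \ref{sparse} shows that the scaling can be estimated, for general statistics, once an arbitrarily sparse set of sample sizes is excluded.

Theorems \ref{lower} and \ref{sparse} are stated and compared with earlier work in Section \ref{sec:main}. The test is constructed in Section \ref{sec:appl}, and Section \ref{sec:proof} contains the proofs.

\section{Main Results}\label{sec:main}

\subsection{Statement of the Theorems}

\begin{Assumption}\label{A1}
$(\xi_n)_{n\in\N}$ is a stationary, centered Gaussian process with variance $1$ and
\begin{equation*}
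\gamma(k)=\int_{-\pi}^{\pi}e^{ikx}f(x)\,dx=k^{-D}L_\gamma(k),\qquad f(x)=|x|^{D-1}L_f(|x|),
\end{equation*}
where $D\in(0,1)$, $L_\gamma$ is slowly varying at infinity, and $L_f$ is slowly varying at $0$ and bounded away from $0$ and $\infty$ on every interval $[\epsilon,\pi]$, $\epsilon>0$.
\end{Assumption}

We first describe the alternatives. A \emph{shape} is a function $g:[0,1]\to\R$ of bounded variation which is not almost everywhere constant. Let $g_n=(g(i/n))_{i\le n}$, let $\Sigma_n$ be the covariance matrix of $(\xi_1,\ldots,\xi_n)$, and put
\begin{equation*}
I_n^2:=\min_{c\in\R}\,(g_n-c\one)^\top\Sigma_n^{-1}(g_n-c\one),\qquad \mu_n:=\frac{g_n-c_n\one}{I_n},
\end{equation*}
where $c_n$ is the minimizer. We write $P_\theta$ for the law of $X=(\xi_1,\ldots,\xi_n)^\top+\theta\mu_n$. The constant $c_n$ is irrelevant for shift invariant tests. By Lemma \ref{grid}, the height of the change is of order $\theta d_n/n$, so these are local alternatives of the size studied in \cite{DRT,Tewes,BW2}.

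The statistic $Z_n=\mu_n^\top\Sigma_n^{-1}X$ is $N(\theta,1)$ under $P_\theta$, and
\begin{equation}\label{LR}
dP_\theta/dP_0=\exp(\theta Z_n-\theta^2/2).
\end{equation}
For a test $\varphi_n:\R^n\to[0,1]$, the probability of missing the change is
\begin{equation*}
\beta_n(\theta):=\tfrac12\E_\theta(1-\varphi_n)+\tfrac12\E_{-\theta}(1-\varphi_n).
\end{equation*}
Let $\Phi$ be the standard normal distribution function. If $\gamma$ and $g$ are known, one can reject for $|Z_n|>z:=\Phi^{-1}(1-\alpha/2)$ and obtains $\beta_n(\theta)\le\Phi(z-\theta)$. If $L_\gamma$ is unknown, the constant $z$ must be replaced by a power of $\theta$:

\begin{Thm}\label{lower}
Fix $D\in(0,1)$ and let $\mathcal C_D$ be the class of processes which satisfy Assumption \ref{A1} with this $D$.
\begin{enumerate}
\item Let $\alpha<1$ and let $(\varphi_n)$ be tests with $\limsup_n\E\varphi_n(\xi_1,\ldots,\xi_n)\le\alpha$ for every process in $\mathcal C_D$. Then there are $\kappa>0$ and a process in $\mathcal C_D$ with $\lim_kL_\gamma(k)\in(0,\infty)$ such that, for every shape $g$ and all sufficiently large $\theta$,
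\begin{equation*}
\liminf_{n\to\infty}\beta_n(\theta)\ge\Phi(\theta^\kappa-\theta).
\end{equation*}
\item There are no estimators $\hat d_n=\hat d_n(\xi_1,\ldots,\xi_n)$ and no constant $C$ such that $P(C^{-1}\le\hat d_n/d_n\le C)\to1$ for every process in $\mathcal C_D$.
\end{enumerate}
\end{Thm}

The level is only required for each fixed process, with no uniformity. Nevertheless, the loss occurs at all large sample sizes, and for a process whose slowly varying function is asymptotically constant. Since $d_{n,r}\sim c\,n^{1-r}d_n^r$, part 2 also applies to the estimation of $d_{n,r}$ from $G(\xi_1),\ldots,G(\xi_n)$ if $rD<1$, even for known $G$.

The closest earlier result is due to M\"uller \cite{M07}. He showed that an equivariant long-run variance estimator which is consistent in a Gaussian benchmark model fails along some sequence of contaminated models. In \cite{M11} he studied tests which are valid for all such sequences. We borrow from this work the idea of a contiguous perturbation of the lowest frequencies. There, as in the minimax bounds of P\"otscher \cite{Poetscher}, the unfavorable model changes with $n$. Theorem \ref{lower} concerns fixed stationary processes, and it gives the order of the loss.

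We now turn to general statistics and to what can be estimated.

\begin{Assumption}\label{A2}
$X_n=G(\xi_n)$ for a measurable function $G$, and the statistics $T_n=T_n(X_1,\ldots,X_n)$ satisfy $T_n/s_n\Rightarrow T$, where $T$ has a continuous distribution function and $s_n=n^hL_s(n)$ with $h\in\R$ and $L_s$ slowly varying.
\end{Assumption}

None of $G$, $T$, $h$ and $L_s$ has to be known. Let $F_{T_n}$ be the distribution function of $T_n$ and
\begin{equation*}
\hat F_{l,n}(t):=\frac1{n-l+1}\sum_{i=0}^{n-l}1_{\{T_l(X_{i+1},\ldots,X_{i+l})\le t\}}.
\end{equation*}
We measure the logarithmic spread of a distribution function $F$ by the solution $u=\lambda(F)$ of
\begin{equation*}
\Psi(F,u):=\iint\frac{|t-t'|}{|t-t'|+2^u}\,dF(t)\,dF(t')=\frac12,
\end{equation*}
with $\lambda(F)=0$ if there is none. Let $\hat\lambda_j=\lambda(\hat F_{2^j,n})$. Choose a non-decreasing function $\psi$ with $\psi(n)\to\infty$, as slowly as desired, and put
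\begin{equation*}
\nu=\lfloor\log_2n\rfloor,\qquad b=b_\nu=\big\lfloor\min\{\psi(2^\nu)^{1/3},\nu/3\}\big\rfloor.
\end{equation*}
Let $\hat\omega$ be the difference between the largest and the smallest of the numbers $\hat\lambda_{j+1}-\hat\lambda_j$, $b\le j<\nu-b$. The estimated exponent and the block length are
\begin{equation*}
\hat h=\frac{\hat\lambda_{\nu-b}-\hat\lambda_{\nu-2b}}b,\qquad \hat l=2^{\nu-\hat k}\quad\text{with}\quad\hat k=\min\big\{b,\lceil\hat\omega^{-1/2}\rceil\big\}.
\end{equation*}
Thus the more the spread has deviated from a power law on short blocks, the less we extrapolate.

\begin{Thm}\label{sparse}
Under Assumptions \ref{A1} and \ref{A2}, there is a non-random set $\mathcal E\subset\N$ with $\#\{\nu\in\mathcal E:2^\nu\le n\}=o(\psi(n))$ such that
\begin{equation*}
\sup_{t\in\R}\Big|F_{T_n}(t)-\hat F_{\hat l,n}\big((\hat l/n)^{\hat h}\,t\big)\Big|\overset{\mathcal P}{\longrightarrow}0
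\end{equation*}
as $n\to\infty$ with $\lfloor\log_2n\rfloor\notin\mathcal E$. If $\max_{0\le k\le2b_\nu}|L_s(2^{\nu-k})/L_s(2^\nu)-1|\to0$, one can take $\mathcal E=\emptyset$.
\end{Thm}

For example, the number of excluded dyadic intervals below $n$ can be kept under $\log\log\log n$. The set $\mathcal E$ depends on the process and the statistic. No method makes it finite in all cases: a uniformly consistent estimator of the distribution function of $\sum_{i\le n}\xi_i$ would contradict part 2 of Theorem \ref{lower}.

Estimating the exponent from several block lengths goes back to Bertail, Politis and Romano \cite{BPR}. A similar contrast between all and most sample sizes is known in universal forecasting, where counterexamples are also built by successive modification of a process; see the survey by Morvai and Weiss \cite{MW}.

\subsection{Examples for the Assumptions}

\begin{Exa}
Fractional Gaussian noise with $H\in(\frac12,1)$ and standardized, invertible Gaussian FARIMA processes with $d\in(0,\frac12)$ satisfy Assumption \ref{A1}. Assumption \ref{A2} holds for the centered partial sums if $G$ is square integrable with Hermite rank $r<1/D$. It holds for the unnormalized Wilcoxon change-point statistic if $G$ is strictly monotone.
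\end{Exa}

\begin{Exa}[Mixtures of autoregressions]\label{mix}
Call a locally Lipschitz function $L:(0,1]\to(0,\infty)$ \emph{admissible} if $\int_0^1Ds^{D-1}L(s)\,ds=1$ and $\operatorname{ess\,sup}_{s\le t}|sL'(s)/L(s)|\to0$ as $t\to0$. As in Granger \cite{Granger}, we mix AR(1) covariances:
\begin{equation*}
\gamma_L(k)=\int_0^1e^{-|k|s}Ds^{D-1}L(s)\,ds,\qquad f_L(x)=\int_0^1\frac{Ds^{D-1}L(s)\sinh s}{2\pi(\cosh s-\cos x)}\,ds.
\end{equation*}
The kernel $\sinh s/(\cosh s-\cos x)$ lies between two constant multiples of $s/(s^2+x^2)$. As $L$ is slowly varying, the substitutions $s=u/k$ and $s=u|x|$ and dominated convergence give $\gamma_L(k)\sim\Gamma(D+1)k^{-D}L(1/k)$ and $f_L(x)\sim c|x|^{D-1}L(|x|)$. Hence the corresponding Gaussian process belongs to $\mathcal C_D$. The proof of Theorem \ref{lower} uses only these processes.
\end{Exa}

\section{Applications}\label{sec:appl}

\subsection{A Robust Change-Point Test with Minimal Loss}

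We observe $X_i=m_i+G(\xi_i)$ and test the hypothesis $m_1=\ldots=m_n$. We use the conditions under which the Wilcoxon statistic has its usual non-degenerate limit. They hold for every strictly monotone $G$, and they involve no moments.

\begin{Assumption}\label{A3}
The distribution function $F$ of $G(\xi_1)$ is continuous. If $r\ge1$ is the smallest integer for which $J_r(x)=\E[1_{\{G(\xi_1)\le x\}}H_r(\xi_1)]$ does not vanish identically, then $rD<1$ and $\int J_r\,dF\ne0$.
\end{Assumption}

Fix $\kappa\in(0,1)$ and integers $j_n\to\infty$ with $j_n=o(\log n)$. Let $R_i$ be the rank of $X_i$ and $W(k)=n^{-1}\sum_{i\le k}R_i$. For $2\le j\le j_n$ we write $K=2^j$ and $m=\lfloor n/K\rfloor$, and we define
\begin{align*}
Y_j&:=\big(W(im)-W((i-1)m)\big)_{i=1,\ldots,K},\\
A_j&:=\frac1{n-2m+1}\sum_{k=0}^{n-2m}\big|W(k+2m)-2W(k+m)+W(k)\big|.
\end{align*}
Let $\hat H=j_n^{-1}\log_2(A_2/A_{j_n})$, replaced by $\frac34$ if it does not lie in $(\frac12,1)$.

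Let $\Gamma_{K,u}$ be the $K\times K$ covariance matrix of standard fractional Gaussian noise with Hurst parameter $u$. Let $\mathcal V_j$ be the set of those $v\in\R^K$ for which $\{1,\ldots,K\}$ splits into at most $j$ intervals, on each of which $i\mapsto v_i$ is a polynomial of degree less than $j$. The generalized least squares contrasts for these vectors form the set
\begin{equation*}
\mathcal W_j:=\big\{w\ne0:\ w^\top\one=0,\ \Gamma_{K,u}w\in\mathcal V_j\text{ for some }u\in(\tfrac12,1)\cap K^{-2}\mathbb Z\big\}.
\end{equation*}
At resolution $j$ we measure the change and the noise by
\begin{equation*}
N_j:=K^{\hat H}\sup_{w\in\mathcal W_j}\frac{|w^\top Y_j|}{(w^\top\Gamma_{K,\hat H}w)^{1/2}},\qquad V_j:=K^{\hat H}A_j.
\end{equation*}
With $\hat\delta=\kappa(1-\hat H)/20$, the test statistic is
\begin{equation*}
T_n^\star:=\frac{\max_{2\le j\le j_n}2^{-j\hat\delta}N_j}{\min_{2\le j\le j_n}2^{j\hat\delta}V_j},
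\end{equation*}
and $T_n^\star=0$ if this is undefined. Let $\hat q$ be the lower $(1-\alpha)$-quantile of the subsampling distribution of $T_l^\star$ for $l=\lfloor\sqrt n\rfloor$. We reject if $T_n^\star>(1+\kappa)\hat q$.

\begin{Thm}\label{upper}
Let $\alpha,\kappa\in(0,1)$ and let Assumption \ref{A1} hold.
\begin{enumerate}
\item Under the hypothesis and Assumption \ref{A3}, the upper limit of the rejection probability is at most $\alpha$.
\item For Gaussian data, every piecewise polynomial shape $g$ and all sufficiently large $\theta$,
\begin{equation*}
\limsup_{n\to\infty}\beta_n(\theta)\le\Phi(\theta^\kappa-\theta).
\end{equation*}
\end{enumerate}
\end{Thm}

The test uses no knowledge of $D$, $L_\gamma$, $G$ or $g$. Together, Theorems \ref{lower} and \ref{upper} say that a loss of order $\theta^\kappa$ is attainable for every $\kappa>0$, while a loss of order $\theta^{o(1)}$ is not. In particular, the test has the same error exponent $\theta^2/2$ as the Neyman--Pearson test.

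Penalizing the resolutions in the numerator is a familiar device, see D\"umbgen and Spokoiny \cite{DS}. The minimum in the denominator is what makes the loss small. Its penalty is large enough to absorb any slowly varying function, while a signal or an atypical noise path can inflate the minimum only by inflating many resolutions at once.

Theorem \ref{upper} is asymptotic, first in $n$ and then in $\theta$. We make no claim about finite samples, or about optimality for non-Gaussian data.

\subsection{Gradual Changes}

For comparison, consider Gaussian data with the linear trend $g(t)=t$. Under $P_\theta$, the self-normalized Wilcoxon statistic of \cite{Betken,BW} converges to a scale invariant functional of $B_H(t)+c\theta t^2$. As $\theta\to\infty$, this limit tends to the value of the functional at $t^2$. If the trimming interval $[\tau_1,\tau_2]$ contains $\frac12$, that value is
\begin{equation*}
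\max_{\tau_1\le t\le\tau_2}\frac{\sqrt{30}\;t(1-t)}{\sqrt{t^5+(1-t)^5}}=\sqrt{30}.
\end{equation*}
So the limiting power of that test tends to $0$ whenever its critical value exceeds $\sqrt{30}$, which confirms the loss of power conjectured in \cite{BW}. The limiting power of the test based on $T_n^\star$ is at least $1-\Phi(\theta^\kappa-\theta)$.

\section{Proofs}\label{sec:proof}

\subsection{Auxiliary Results}

Assumption \ref{A1} is in force throughout. Constants $c,C>0$ may depend on the process and on $g$, but not on $n$. We have $d_n^2\asymp n^2\gamma(n)\asymp nf(1/n)$. By Potter's bounds \cite[Theorem 1.5.6]{BGT}, for every $\epsilon>0$,
\begin{equation}\label{potter}
L_f(x)/L_f(y)\le C\max\{x/y,y/x\}^\epsilon,\qquad x,y\in(0,\pi].
\end{equation}
For a vector $a$, let $\hat a(x)=\sum_ka_ke^{ikx}$. Let $\mathcal D_l(x)=\sum_{k=1}^le^{ikx}$. The first lemma extends Lemma 2 of \cite{BW} from the frequency $0$ to all frequencies.

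\begin{Lem}\label{filter}
\begin{enumerate}
\item For $a\in\mathbb C^l$ and $|x|\le\pi$,
\begin{equation*}
|\hat a(x)|^2\le\frac{Cl}{f(\max\{|x|,1/l\})}\int_{-\pi}^\pi|\hat a|^2f.
\end{equation*}
\item Let $a,v\in\R^n$ with $a^\top\Sigma_na=1$, $|v_1|+\sum_i|v_{i+1}-v_i|\le1$ and $\sum_i|v_i|\le l$, where $1\le l\le n$. Then $|a^\top v|\le C(l/n)^{D/4}\,n/d_n$.
\end{enumerate}
\end{Lem}

\begin{proof}
Extend $f$ periodically and let $z=\max\{|x|,1/l\}$. Since $|x-u|\le z(1+l|u|)$, \eqref{potter} yields $f(z)/f(x-u)\le C(1+l|u|)^{1-D/2}$. Therefore
\begin{equation}\label{kernel}
\int_{-\pi}^\pi\frac{l^2}{(1+l|u|)^2}\,\frac{du}{f(x-u)}\le\frac{Cl}{f(z)}.
\end{equation}
Part 1 follows from $2\pi\hat a(x)=\int\hat a(x-u)\mathcal D_l(u)\,du$, the bound $|\mathcal D_l(u)|\le Cl/(1+l|u|)$ and the Cauchy--Schwarz inequality.

In part 2, summation by parts gives $|\hat v(u)|\le Cl/(1+l|u|)$. By Parseval's identity, \eqref{kernel} with $x=0$, and \eqref{potter},
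\begin{equation*}
|a^\top v|^2\le C\int\frac{|\hat v|^2}f\le\frac{Cl}{f(1/l)}\le C\Big(\frac ln\Big)^{D/2}\frac n{f(1/n)}\le C\Big(\frac ln\Big)^{D/2}\frac{n^2}{d_n^2}.\qedhere
\end{equation*}
\end{proof}

We need subsampling with blocks almost as long as the sample and with an arbitrary slowly varying function. This combination is not covered by \cite{BW,BT}, so we prove the required bound.

\begin{Lem}\label{variance}
For every measurable $\phi:\R^l\to[0,1]$ and all $N\ge l$,
\begin{equation*}
\Var\Big(\frac1N\sum_{i=0}^{N-1}\phi(\xi_{i+1},\ldots,\xi_{i+l})\Big)\le C(l/N)^{D/2}.
\end{equation*}
\end{Lem}

\begin{proof}
Let $\mathcal F_N=|\mathcal D_N|^2/N^2$, so that $\mathcal F_N\le1$ and $\int\mathcal F_N=2\pi/N$. If $a\in\mathbb C^l$ and $\int|\hat a|^2f=1$, then $|\hat a(x)|^2f(x)\le Cl\max\{1,(l|x|)^{D/2-1}\}$ by Lemma \ref{filter} and \eqref{potter}. Treating $|x|\le1/N$ and $|x|>1/N$ separately, we obtain for all $a$ and $y$
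\begin{equation}\label{fejer}
\int\mathcal F_N(x+y)|\hat a(x)|^2f(x)\,dx\le C(l/N)^{D/2}\int|\hat a|^2f.
\end{equation}
In the spectral Wiener--It\^o expansion of $\phi(\xi_1,\ldots,\xi_l)$, the symmetric kernel $\phi_q$ of order $q$ is a trigonometric polynomial with frequencies $1,\ldots,l$ in each variable. A time shift multiplies it by $e^{i(x_1+\ldots+x_q)}$. So the variance in question is
\begin{equation*}
\sum_{q\ge1}q!\int\mathcal F_N(x_1+\ldots+x_q)\,|\phi_q(x_1,\ldots,x_q)|^2\prod_{k=1}^qf(x_k)\,dx_k.
\end{equation*}
By \eqref{fejer}, applied to the variable $x_1$, this is at most $C(l/N)^{D/2}\Var\phi(\xi_1,\ldots,\xi_l)$.
\end{proof}

Next we show that block sums carry almost all information about a change. Let $\|w\|_H^2=\Var\int w\,dB_H$, where $H=1-D/2$. Let $\iota_K$ be the maximum of $\int_0^1wg$ over all $w$ on $[0,1]$ which are constant on the intervals $(\frac{i-1}K,\frac iK]$ and satisfy $\int w=0$ and $\|w\|_H\le1$.

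\begin{Lem}\label{grid}
For every shape $g$, $I_nd_n/n$ converges to some $\iota\in(0,\infty)$, and $\iota_K\ge\iota-CK^{-D/12}$.
\end{Lem}

\begin{proof}
$I_n$ is the maximum of $a^\top g_n$ subject to $a^\top\one=0$ and $a^\top\Sigma_na=1$. It is attained at $a=\Sigma_n^{-1}\mu_n$. Lemma \ref{filter} gives $\iota:=\limsup I_nd_n/n<\infty$. If $w_n\to w$ uniformly on a bounded interval and $w$ is piecewise continuous, then $\Var(\sum_iw_n(i/n)\xi_i)/d_n^2\to\|w\|_H^2$. Hence $\liminf I_nd_n/n\ge\iota_K$ for all $K$, and $\iota_K>0$ for some $K$. It remains to prove the lower bound for $\iota_K$.

Let $\epsilon=K^{-1/3}$ and $m=\lfloor\epsilon n/2\rfloor$. Let $\chi$ be the convolution of the uniform distribution on $\{0,\ldots,m-1\}$ with itself. Extend the maximizer $a$ by zeros and put $\tilde a=a*\chi$. Then $\sum_k\tilde a_k=0$ and $\Var(\sum_k\tilde a_k\xi_k)\le1$. The sequence of increments of $\chi$ has total variation $4m^{-2}$, so Lemma \ref{filter} yields $|\tilde a_{k+1}-\tilde a_k|\le Cn/(d_nm^2)$. Thus the polygon $w_n$ with $w_n(k/n)=d_n\tilde a_k$ vanishes outside $[0,1+\epsilon]$ and has Lipschitz constant $C\epsilon^{-2}$. Moreover,
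\begin{equation*}
\sum_k\tilde a_k\,g\Big(\frac k{n(1+\epsilon)}\Big)=I_n+a^\top v,\qquad v_i=\sum_s\chi_s\Big[g\Big(\frac{i+s}{n(1+\epsilon)}\Big)-g\Big(\frac in\Big)\Big].
\end{equation*}
The vector $v$ has bounded entries and bounded variation. The two arguments of $g$ differ by at most $\epsilon$, so $\sum_i|v_i|\le C\epsilon n$. By Lemma \ref{filter}, $|a^\top v|\le C\epsilon^{D/4}n/d_n$.

Take a subsequence along which $I_nd_n/n\to\iota$ and $w_n$ converges uniformly to some $w$. Then $\tilde w(t)=(1+\epsilon)w((1+\epsilon)t)$ is supported in $[0,1]$ and satisfies
\begin{equation*}
\int\tilde w=0,\qquad\|\tilde w\|_H\le1+\epsilon,\qquad\int\tilde wg\ge\iota-C\epsilon^{D/4}.
\end{equation*}
Averaging $\tilde w$ over each of the $K$ intervals preserves its integral and changes it uniformly by at most $C\epsilon^{-2}/K=C\epsilon$. Consequently $\iota_K\ge\iota-C\epsilon^{D/4}$.
\end{proof}

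The next two lemmas are the core of the lower bound. For $\eta\in(0,1]$ and $M\ge1$ we fix a Lipschitz function $p=p_{\eta,M}:(0,\infty)\to[\frac12,M]$ with
\begin{equation}\label{profile}
\begin{gathered}
p=M\text{ on }(0,1],\qquad p=1\text{ on }[U,\infty),\qquad 3\le U\le C_\eta M^{1/\eta+1/D},\\
|sp'(s)/p(s)|\le\eta,\qquad\int_0^\infty s^{D-1}(p(s)-1)\,ds=0.
\end{gathered}
\end{equation}
To construct it, start with $p_1(s)=\max\{1,\min\{M,Ms^{-\eta}\}\}$. This function equals $1$ beyond $M^{1/\eta}$, and $\int s^{D-1}(p_1-1)\le M^{1+D/\eta}/D$. Subtract a symmetric tent function supported in $[U/3,U]$, whose height is chosen to make the integral vanish. For $U=3M^{1/\eta}(CM/\eta)^{1/D}$ with $C$ large, this height is at most $\eta/6$, and \eqref{profile} follows.

We call an admissible function $L$ (see Example \ref{mix}) \emph{flat} if it is constant near $0$. In this case
\begin{equation*}
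L^{\eta,M,n}(s):=L(s)\,p_{\eta,M}(ns)
\end{equation*}
is admissible and flat for large $n$. We write $\E_L$ for the expectation under the Gaussian law with covariances $\gamma_L$.

\begin{Lem}\label{diagonal}
Let $(\varphi_n)$ be as in Theorem \ref{lower} and let $\alpha<\alpha'<1$. There are a flat $L$ and $\eta\in(0,1]$ such that $\limsup_n\E_{L^{\eta,M,n}}\varphi_n\le\alpha'$ for all $M\ge1$.
\end{Lem}

\begin{proof}
Suppose not. Let $L_0=1$ and $n_0=1$, and assume that $L_{k-1}$ is admissible and constant on $(0,1/n_{k-1}]$. There is $M_k$ such that $\tilde L_n:=L_{k-1}^{1/k,M_k,n}$ satisfies $\E_{\tilde L_n}\varphi_n>\alpha'$ for infinitely many $n$. Let $U_k$ be the corresponding value of $U$. As $n\to\infty$,
\begin{equation*}
\int_0^1Ds^{D-1}|\tilde L_n-L_{k-1}|\,ds=\mathcal O(n^{-D}),
\end{equation*}
so the covariances of $\tilde L_n$ converge to those of $L_{k-1}$. Choose such an $n=n_k>U_kn_{k-1}$ so large that this integral is at most $2^{-k}$, and that the two laws of the first $n_{k-1}$ observations have total variation distance at most $2^{-k}$. Put $L_k=\tilde L_{n_k}$.

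The pointwise limit $L_\infty$ agrees with $L_k$ on $[1/n_k,1]$ and satisfies $|sL_\infty'/L_\infty|\le1/k$ on $[1/n_k,1/n_{k-1}]$. It is also the limit in $L^1(Ds^{D-1}ds)$. Hence $L_\infty$ is admissible, and $\E_{L_\infty}\varphi_{n_k}\ge\alpha'-2^{-k}$ for all $k$. This contradicts the assumption on the level.
\end{proof}

It is essential that $\eta$ does not depend on $M$. This yields a quantitative conclusion: a valid test must sometimes accept although a correctly standardized linear statistic is very large.

\begin{Lem}\label{accept}
Let $L$ and $\eta$ be as in Lemma \ref{diagonal}, let $\Sigma_n$ and $d_n$ belong to $\gamma_L$, and let $\tau=2(1+1/\eta+1/D)$. Suppose that $a_n^\top\Sigma_na_n=1$ and $\liminf a_n^\top g_n\,d_n/n>0$ for some $g$ of bounded variation. Then there is $C$ such that for all $u\ge1$,
\begin{equation*}
\liminf_{n\to\infty}\E_L\big[(1-\varphi_n)1_{\{|a_n^\top X|>u\}}\big]\ge\exp(-Cu^\tau).
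\end{equation*}
\end{Lem}

\begin{proof}
Let $P$ and $Q$ be the laws of $n$ observations under $L$ and $L^{\eta,M,n}$, with covariance matrices $\Sigma_P,\Sigma_Q$ and spectral densities $f_P,f_Q$. Since $L$ is flat, $f_P(x)\asymp|x|^{D-1}$ and $n/d_n\asymp n^{D/2}$. The constants below do not depend on $M$, and $n$ is large.

\emph{Entropy.} The eigenvalues $\sigma_i$ of $\Sigma_P^{-1/2}\Sigma_Q\Sigma_P^{-1/2}$ are at least $\frac12$, because $p\ge\frac12$. So the Kullback--Leibler divergence satisfies
\begin{equation*}
\mathrm{KL}(Q\|P)=\tfrac12\sum_i(\sigma_i-1-\log\sigma_i)\le\sum_i|\sigma_i-1|.
\end{equation*}
With $e_x=(e^{ikx})_{k\le n}$ we have $\Sigma_Q-\Sigma_P=\int e_xe_x^*(f_Q-f_P)\,dx$. Part 1 of Lemma \ref{filter} says that $e_x^*\Sigma_P^{-1}e_x\le Cn\max\{|x|,1/n\}^{1-D}$. By the triangle inequality for the trace norm,
\begin{align*}
\mathrm{KL}(Q\|P)&\le CMn\int_0^{U/n}s^{D-1}\int_{-\pi}^\pi\frac s{s^2+x^2}\max\{|x|,1/n\}^{1-D}\,dx\,ds\\
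&\le CMn\int_0^{U/n}s^{D-1}\max\{s,1/n\}^{1-D}\,ds\le CMU\le CM^{\tau/2}.
\end{align*}

\emph{Variance under $Q$.} We have $|\hat g_n(x)|\le C\min\{n,1/|x|\}$. Parseval's identity and the Cauchy--Schwarz inequality, used separately on $|x|\le t/n$ and $|x|>t/n$, give for $t\ge1$
\begin{equation*}
c\le n^{-D/2}a_n^\top g_n\le C\Big(\int_{|x|\le t/n}|\hat a_n|^2f_P\Big)^{1/2}+Ct^{-D/2}.
\end{equation*}
Hence, for a large fixed $t$, the last integral is bounded away from $0$. For $|x|\le t/n$,
\begin{equation*}
f_Q(x)\ge cM\int_0^{1/n}\frac{s^D}{s^2+x^2}\,ds\ge cM|x|^{D-1}\ge cMf_P(x).
\end{equation*}
Thus $a_n^\top X$ has variance at least $cM$ under $Q$.

\emph{Conclusion.} Realize the test with an independent uniform variable, and let $E$ be the event that it accepts and $|a_n^\top X|>u$. Take $M=C_1u^2$, with $C_1$ so large that $Q(|a_n^\top X|\le u)\le(1-\alpha')/3$. By Lemma \ref{diagonal}, $Q(E)\ge(1-\alpha')/2$ for large $n$. The claim follows from the standard inequality $Q(E)\log(1/P(E))\le\mathrm{KL}(Q\|P)+\log2$.
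\end{proof}

Finally, we need a limit law for the statistic of Section \ref{sec:appl}. Let $S_k=\sum_{i\le k}H_r(\xi_i)$, and define $Y_j^0$ and $A_j^0$ like $Y_j$ and $A_j$, with $S_k$ in place of $W(k)$.

\begin{Lem}\label{null}
Under the hypothesis and Assumption \ref{A3}, $\hat H\to H=1-rD/2$ in probability, and $T_n^\star\Rightarrow T^\star$ with $P(0<T^\star<\infty)=1$. Moreover, there are $c_G\ne0$ and $\vartheta>0$ such that, for some random $B_n$,
\begin{equation}\label{reduction}
\max_{k\le n}|W(k)-kB_n-c_GS_k|=\mathcal O_P(d_{n,r}n^{-\vartheta}).
\end{equation}
\end{Lem}

\begin{proof}
\emph{Step 1: reduction.} Let $J=J_r/r!$ and
\begin{equation*}
\rho_n=\max_{k\le n}\sup_x\Big|\sum_{i\le k}1_{\{G(\xi_i)\le x\}}-kF(x)-J(x)S_k\Big|.
\end{equation*}
By Dehling and Taqqu \cite[Theorem 3.1]{DT}, $P(\rho_n>\epsilon d_{n,r})\le Cn^{-c}(1+\epsilon^{-3})$ for $0<\epsilon\le1$. So $\rho_n=\mathcal O_P(d_{n,r}n^{-\vartheta})$. We may assume $X_i=G(\xi_i)$. Then $R_i=nF(X_i)+J(X_i)S_n+\mathcal O(\rho_n)$. Both $\phi=F$ and $\phi=J$ are continuous and of bounded variation, so integration by parts gives
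\begin{equation*}
\sum_{i\le k}\phi(X_i)=k\int\phi\,dF+S_k\int\phi\,dJ+\mathcal O(\rho_n).
\end{equation*}
Since $\int J\,dJ=0$, we get \eqref{reduction} with $c_G=-\int J\,dF$. The term $kB_n$ cancels in $A_j$ and in every contrast $w^\top Y_j$. The error in \eqref{reduction} remains $o_P(d_{n,r})$ after multiplication by any fixed power of $2^{j_n}$.

Let $\delta=\kappa(1-H)/20$ and fix $0<\epsilon<\delta/20$ with $\frac12<H-\epsilon<H+\epsilon<1$. By Potter's bounds, uniformly in $j\le j_n$,
\begin{equation}\label{scales}
cK^{-H-\epsilon}\le d_{m,r}/d_{n,r}\le CK^{-H+\epsilon}.
\end{equation}

\emph{Step 2: the denominator.} The variable $(S_{2m}-2S_m)/d_{m,r}$ converges in law to a non-zero multiple Wiener--It\^o integral. Such an integral has a density \cite[Theorem 2.10.1]{NP}. So there is $c_1>0$ with $P(|S_{2m}-2S_m|>2c_1d_{m,r})\ge\frac34$ for large $m$. Lemma \ref{variance}, applied to the indicator of this event, and Chebyshev's inequality yield
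\begin{equation}\label{small}
P(A_j^0<c_1d_{m,r})\le C2^{-jD/2},\qquad 2\le j\le j_n.
\end{equation}
We also have $\E A_j^0\le2d_{m,r}$, and for fixed $j$ the ratio $A_j^0/d_{n,r}$ has an almost surely positive limit in law. Together with \eqref{scales}, in which $\epsilon$ can be taken arbitrarily small, this shows $\hat H\to H$.

From now on we work on the event $\{|\hat H-H|\le\epsilon,\ \hat\delta\ge\delta/2\}$. By \eqref{scales} and \eqref{small}, $2^{j\hat\delta}V_j\ge c2^{j\delta/4}d_{n,r}$ for all $j_0<j\le j_n$, except with probability $C2^{-j_0D/2}+o(1)$.

\emph{Step 3: the numerator.} The sequence $H_r(\xi_i)$ has spectral density $r!f^{*r}$. By \eqref{potter}, $f(x)\le Cf(1/m)\sum_\pm(m|x|)^{D-1\pm2\epsilon/r}$. The convolution of $|x|^{s-1}$ and $|x|^{t-1}$ is at most $C|x|^{s+t-1}$ if $s,t>0$ and $s+t<1$. Since $m^{1-r}f(1/m)^r\asymp d_{m,r}^2/m$, it follows that
\begin{equation*}
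f^{*r}(x)\le C\,\frac{d_{m,r}^2}m\max\big\{1,(m|x|)^{1-2H-2\epsilon}\big\}.
\end{equation*}
The sums over consecutive blocks of length $m$ have spectral density $y\mapsto m^{-1}\sum_x|\mathcal D_m(x)|^2\,r!f^{*r}(x)$, where $x\in(-\pi,\pi]$ runs over the solutions of $mx\equiv y$ modulo $2\pi$. For these, $m|x|\ge|y|$ and $\sum_x|\mathcal D_m(x)|^2=m^2$. So this density is at most $Cd_{m,r}^2|y|^{1-2H-2\epsilon}$.

The spectral density belonging to $\Gamma_{K,u}$ is comparable to $|y|^{1-2u}$, uniformly for $|u-H|\le\epsilon$. Therefore
\begin{align*}
\Var(w^\top Y_j^0)&\le Cd_{m,r}^2\int|\hat w(y)|^2|y|^{1-2H-2\epsilon}dy\\
&\le Cd_{m,r}^2K^{4\epsilon}\,w^\top\Gamma_{K,H-\epsilon}w\le Cd_{m,r}^2K^{4\epsilon}\,w^\top\Gamma_{K,\hat H}w.
\end{align*}
For the second inequality, we compared the densities on $|y|\ge1/K$ and used Lemma \ref{filter} for fractional Gaussian noise on $|y|<1/K$. The eigenvalues of $\Gamma_{K,\hat H}$ are bounded away from $0$. With \eqref{reduction} and \eqref{scales} we conclude that, uniformly in $j\le j_n$,
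\begin{equation*}
N_j\le CK^{4\epsilon}d_{n,r}\,\zeta_j+o_P(d_{n,r}),\qquad\zeta_j:=\sup_{w\in\mathcal W_j}\frac{|w^\top Y_j^0|}{\sqrt{\Var(w^\top Y_j^0)}}.
\end{equation*}
The set $\mathcal W_j\cup\{0\}$ is a union of at most $K^{j+2}\le4^{j^2}$ linear spaces of dimension at most $j^2$. On each of them, the supremum is the Euclidean norm of at most $j^2$ standardized variables from the $r$-th Wiener chaos. By hypercontractivity \cite[Section 2.8]{NP}, these variables have $L^p$-norm at most $p^{r/2}$ for $p\ge2$. Taking $p=j^2$ gives $\E\zeta_j\le4j^{r+1}$. Hence $\max_{j>j_0}2^{-j\hat\delta}N_j/d_{n,r}\to0$ in probability, as first $n\to\infty$ and then $j_0\to\infty$.

\emph{Step 4: convergence.} Let $T_{n,j_0}^\star$ be defined with $j\le j_0$ only. By the invariance principle for $S_k$ and the continuous mapping theorem, its numerator and denominator, divided by $d_{n,r}$, converge jointly in law. Both limits are almost surely positive, again because non-zero multiple integrals have densities. The numerator increases and the denominator decreases with $j_0$, so Steps 2 and 3 imply
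\begin{equation*}
\lim_{j_0\to\infty}\limsup_{n\to\infty}P(T_n^\star\ne T_{n,j_0}^\star)=0.
\end{equation*}
Thus the limit laws of $T_{n,j_0}^\star$ form a Cauchy sequence in total variation. Their limit is a law on $(0,\infty)$, and $T_n^\star$ converges weakly to it.
\end{proof}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Theorem \ref{lower}]
Take the process $\gamma_L$ of Lemma \ref{diagonal}. As $L$ is flat, $k^D\gamma_L(k)$ has a finite, positive limit. By Lemma \ref{grid}, the vectors $a_n=\Sigma_n^{-1}\mu_n$ satisfy the conditions of Lemma \ref{accept}. So \eqref{LR} yields, for all $u\ge1$,
\begin{align*}
\liminf_n\beta_n(\theta)&=\liminf_ne^{-\theta^2/2}\E_0\big[(1-\varphi_n)\cosh(\theta Z_n)\big]\\
&\ge\tfrac12\exp\big(-\theta^2/2+\theta u-Cu^\tau\big).
\end{align*}
For $u=\theta^{1/\tau}$, the exponent is $-\theta^2/2+\theta^{1+1/\tau}-C\theta$. On the other hand, $\Phi(\theta^\kappa-\theta)\le\exp(-\theta^2/2+\theta^{1+\kappa})$ for $\theta\ge1$ and $\kappa<1$. Part 1 follows with $\kappa=1/(2\tau)$.

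Suppose that $\hat d_n$ and $C$ as in part 2 exist. The test which rejects for $|\sum_{i\le n}X_i|>C\hat d_n$ has asymptotic level at most $2\Phi(-1)<1$ on $\mathcal C_D$. For every process in $\mathcal C_D$, the probability that it accepts while $|\sum_{i\le n}X_i|>C^2d_n$ tends to $0$. This contradicts Lemma \ref{accept} with $a_n=\one/d_n$ and $g=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sparse}]
Let $\lambda_j=\lambda(F_{T_{2^j}})$. By Assumption \ref{A2}, $\lambda_j-\log_2s_{2^j}$ converges, so $\Delta_j:=\lambda_{j+1}-\lambda_j\to h$. Weak convergence also shows that $-\partial_u\Psi(F_{T_{2^j}},u)\ge c$ for $|u-\lambda_j|\le1$ and all large $j$. Furthermore, $|\Psi(F,u)-\Psi(F',u)|\le4\|F-F'\|_\infty$ for any two distribution functions.

We apply Lemma \ref{variance} and Chebyshev's inequality to the open and closed half-lines ending at $\mathcal O(1/\epsilon)$ quantiles of $F_{T_{2^j}}$. For $0<\epsilon\le1$ and all large $j<\nu$, this gives
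\begin{equation}\label{uniform}
P\big(\|\hat F_{2^j,n}-F_{T_{2^j}}\|_\infty>\epsilon\big)+P\big(|\hat\lambda_j-\lambda_j|>\epsilon\big)\le C\epsilon^{-3}2^{-(\nu-j)D/2}.
\end{equation}

Let $\omega(b,k)$ be the difference between the largest and the smallest $\Delta_j$ with $b\le j<k$. We define
\begin{equation*}
\mathcal E:=\big\{\nu:\ \omega(b_\nu,\nu)>2\,\omega(b_\nu,\nu-b_\nu)+b_\nu^{-2}\big\}.
\end{equation*}
For fixed $b$, the function $k\mapsto\omega(b,k)+b^{-2}$ is non-decreasing with values in $[b^{-2},C]$. If $\nu\in\mathcal E$ and $b_\nu=b$, it more than doubles between $\nu-b$ and $\nu$. This can happen at most $\log_2(Cb^2)$ times in each residue class modulo $b$. So the number of elements of $\mathcal E$ up to $\nu$ is at most
\begin{equation*}
C+\sum_{b\le b_\nu}b\log_2(Cb^2)=o(b_\nu^3)=o(\psi(2^\nu)).
\end{equation*}

Now let $b=b_\nu$. By \eqref{uniform}, with probability at least $1-Cb^62^{-bD/2}$ we have $|\hat\lambda_j-\lambda_j|\le b^{-2}$ for all $b\le j\le\nu-b$. On this event, $|\hat\omega-\omega(b,\nu-b)|\le4b^{-2}$, and $\hat h$ differs by at most $2b^{-3}$ from the average of $\Delta_j$ over $\nu-2b\le j<\nu-b$. In particular, $\hat\omega\to0$, $\hat k\to\infty$ and $\hat h\to h$ in probability. If $\nu\notin\mathcal E$, then $\omega(b,\nu)\le2\hat\omega+9b^{-2}$, and so
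\begin{equation}\label{extrapolate}
|\lambda_\nu-\lambda_{\nu-\hat k}-\hat k\hat h|\le\hat k\big(\omega(b,\nu)+2b^{-3}\big)\le2(\hat\omega^{1/2}+\hat\omega)+11/b\overset{\mathcal P}{\longrightarrow}0.
\end{equation}
Under the additional condition on $L_s$, we have $\lambda_\nu-\lambda_{\nu-k}=kh+o(1)$ uniformly in $k\le2b$. Then $\hat h-h=o_P(1/b)$, and the left-hand side of \eqref{extrapolate} tends to $0$ along all $\nu$.

Since $s_n/s_{2^\nu}\sim(n/2^\nu)^h$, \eqref{extrapolate} implies $s_{\hat l}\,(n/\hat l)^{\hat h}/s_n\to1$ in probability. Summing \eqref{uniform} over $\nu-b\le j\le\nu-k_0$ for large fixed $k_0$, and using $\hat k\to\infty$, we also obtain $\|\hat F_{\hat l,n}-F_{T_{\hat l}}\|_\infty\to0$ in probability. Finally, $F_{T_l}(s_lt)$ converges uniformly in $t$ to the continuous distribution function of $T$. These three facts prove the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
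By Lemmas \ref{variance} and \ref{null}, the subsampling distribution function converges in probability to that of $T^\star$ at its points of continuity. Let $q>0$ be the lower $(1-\alpha)$-quantile of $T^\star$, and choose $t<q$ with $(1+\kappa)t>q$. Then $P(\hat q>t)\to1$. So the upper limit of the rejection probability is at most $P(T^\star\ge(1+\kappa)t)\le\alpha$. This is part 1. We also find a constant $q'$ with $P((1+\kappa)\hat q\le q')\to1$.

For part 2, we have $r=1$ and $\delta=\kappa D/40$. We treat $P_\theta$; the case of $P_{-\theta}$ is the same. Given a large $\theta$, fix $j$ such that $K=2^j\in[\theta^{12/D},2\theta^{12/D})$. From here on, constants do not depend on $\theta$.

Let $\bar g\in\R^K$ be the vector of averages of $g$ over the intervals $(\frac{i-1}K,\frac iK]$. As $g$ is piecewise polynomial, $\bar g-c\one\in\mathcal V_j$ for all $c$, once $j$ is large. Choose $u\in(\frac12,1)\cap K^{-2}\mathbb Z$ with $|u-H|\le K^{-2}$, and let $w=\Gamma_{K,u}^{-1}(\bar g-c\one)$, where $c$ is such that $w^\top\one=0$. Then $w\in\mathcal W_j$, and $w$ maximizes $w^\top\bar g/(w^\top\Gamma_{K,u}w)^{1/2}$ among all contrasts.

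The entries of $\Gamma_{K,u}-\Gamma_{K,H}$ are $\mathcal O(K^{-2})$, and the eigenvalues of $\Gamma_{K,H}$ are bounded away from $0$. So the two quadratic forms agree up to a factor $1+\mathcal O(1/K)$. Regarding $w$ as a step function, we get from Lemma \ref{grid}
\begin{equation}\label{efficiency}
\frac{\int wg}{\iota\|w\|_H}\ge\Big(1-\frac CK\Big)\frac{\iota_K}\iota\ge1-CK^{-D/12}\ge1-\frac C\theta.
\end{equation}

Now regard $Y_j^0$ and $A_j^0$ as functions of the data, computed from $S_k=\sum_{i\le k}X_i$, and put
\begin{equation*}
N^0=\frac{K^Hw^\top Y_j^0}{d_n(w^\top\Gamma_{K,H}w)^{1/2}},\qquad V^0=\frac{K^HA_j^0}{d_n}.
\end{equation*}
Acceptance implies $N_j\le(1+\kappa)\hat qK^{2\hat\delta}V_j$. By Lemma \ref{null}, outside an event whose $P_0$-probability tends to $0$, it therefore implies
\begin{equation}\label{implies}
|N^0|\le q'K^{2\delta}V^0+1.
\end{equation}
By \eqref{LR}, $P_\theta$ is contiguous to $P_0$, so the same holds under $P_\theta$.

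Under $P_\theta$, the variable $N^0$ is normal. Its variance tends to $1$, and by \eqref{efficiency} its mean tends to a limit which is at least $\theta-C$. The vector $\theta\mu_n$ has total variation at most $C\theta d_n/n$. Its contribution to $A_j^0$ is at most $Cm^2/n$ times this variation. Hence it changes $V^0$ by at most $C\theta K^{H-2}\le1$.

The value of $V^0$ computed from the noise alone converges in law to the mean of $|\zeta(t)|$ over $[0,1-2/K]$, where
\begin{equation*}
\zeta(t)=K^H\big(B_H(t+2/K)-2B_H(t+1/K)+B_H(t)\big).
\end{equation*}
This mean is at most the norm of $\zeta$ in $L^2$ of the uniform distribution on that interval. The covariance of $\zeta$ is $\varrho(K(t-s))$ with $\varrho(0)\le4$ and $|\varrho(x)|\le C(1+|x|)^{2H-4}$. So this norm has expectation at most $2$, and the covariance operator of $\zeta$ has norm at most $C/K$. By the Gaussian concentration inequality, the norm is less than $3$ with probability at least $1-e^{-cK}$.

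Since $K^{2\delta}\le2\theta^{0.6\kappa}$ and $K\ge\theta^{12}$, \eqref{implies} gives
\begin{equation*}
\limsup_{n\to\infty}\beta_n(\theta)\le\Phi\big(C\theta^{0.6\kappa}-\theta\big)+\exp(-c\theta^{12}).
\end{equation*}
For large $\theta$, the interval between $C\theta^{0.6\kappa}-\theta$ and $\theta^\kappa-\theta$ lies in $[-\theta,0]$ and has length at least $1$. Its Gaussian measure is then at least $(2\pi)^{-1/2}e^{-\theta^2/2}\ge\exp(-c\theta^{12})$. This proves part 2.
\end{proof}

\end{document}
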